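\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\MG}{\mathcal{MG}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\etr}{etr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Matrix Fisher--Gaussian Distributions on $\SO(d)\times\R^n$\\ and the Range of the Gaussian Conditioning Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Lee obtain the matrix Fisher--Gaussian (MFG) distribution by conditioning an ambient Gaussian that is centered at the mean attitude and has a tangential cross-covariance. Their ambient covariance is positive definite only if the last proper singular value $s_3$ is positive. In this paper, we determine when such a construction is possible with a positive definite covariance, on $\SO(d)$ for every $d\ge2$. A unique mode is necessary, and is assumed in what follows. For $d=3$, the original MFG admits the construction if $s_1s_2+s_1s_3+s_2s_3>0$, and this condition is necessary when the correlation matrix has full column rank. The corresponding condition is found for every $d$. A symmetric variant with the same parameters admits the construction with no further condition: in the usual matrix space if $d\le4$, and after an embedding by tensor powers up to order $4\lceil d/4\rceil$ in general. When $s_d\le0$, the least order for which any such construction exists is exactly $\lceil d/4\rceil$. Finally, the linear variable of the symmetric variant is shown to be sub-Gaussian with its ambient covariance as the variance proxy, a bound that the original MFG can violate by an arbitrarily large factor.
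\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{stimating} an attitude together with a sensor bias or a position requires a joint distribution for a rotation matrix and a Euclidean vector. When the uncertainty is large, that distribution should be defined on the whole rotation group. For the attitude alone, a standard choice is the matrix Fisher distribution \cite{downs,khatri}, on which the Bayesian filter of \cite{lee} is based. Downs \cite{downs} derived it by restricting a matrix Gaussian density, and Mardia and Sutton \cite{mardia} used the same device to couple an angle with a linear variable.

Wang and Lee \cite{wl} combined these ideas in the matrix Fisher--Gaussian (MFG) distribution on $\SO(3)\times\R^n$. Their construction \cite[Theorem~1]{wl} starts from a Gaussian on $\R^{9+n}$ that is centered at the mean attitude and whose cross-covariance is tangent to $\SO(3)$ there. These two properties give the parameters their meaning and reduce the number of correlation parameters to $3n$. A body-frame variant appears in \cite{wl2}, and the distribution has been applied to pose estimation from contact forces in \cite{chen}.

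The construction, however, has a restricted range. If $F=USV^T$ is the proper singular value decomposition of the matrix Fisher parameter, the ambient precision in \cite{wl} is $I\otimes VSV^T$, which is positive definite only if $\det F>0$. Thus it gives no Gaussian distribution on half of the parameter space, as is acknowledged in \cite{wl}. Nor does it give one for the rank-two parameter produced by two direction measurements and a uniform prior. The recent conjugate family of Wang, Gui and Zhong \cite{wgz} is also obtained from a Gaussian expression centered at the mode, and it likewise gives up positive definiteness \cite[Remark~3.1]{wgz}. These works leave open whether a different ambient covariance removes the restriction.

In this paper, we answer this question on $\SO(d)$ for all $d\ge2$. A unique mode is always necessary. Given a unique mode and a correlation matrix of full column rank, the original MFG comes from a true Gaussian on $\R^{d\times d}\times\R^n$ with the two properties above exactly when $\sum_i\prod_{j\ne i}s_j>0$ for $d\le4$, and exactly when $s_d>0$ for $d\ge5$. We then introduce a symmetric MFG, which has the same parameters and the same attitude marginal. For $d\le4$ it admits the construction whenever the mode is unique. We also classify the constructions in $\R^{3\times3}\times\R^n$, and prove in every dimension that the ambient covariance bounds the spread of the linear variable of the symmetric MFG.

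In the second part, the obstruction for $d\ge5$ is removed by embedding $\SO(d)$ through tensor powers. For each $F$ with a unique mode and $\det F\le0$, the least order that permits a construction is $\lceil d/4\rceil$, and order $4\lceil d/4\rceil$ suffices for the symmetric MFG. This is a question about sums of squares on $\SO(d)$. For $d=3$, such representations follow from the quaternion form of the density \cite{prentice}; see also \cite{brynte}. For general $d$, the closest work is by Fawzi, Saunderson and Parrilo \cite{fsp1,fsp2}, who obtained the degree $\lceil d/4\rceil$ for the parity polytope, that is, for the finite set of diagonal matrices in $\SO(d)$. Our lower bound is their parity argument. For the upper bound, we extend their interpolation method to the whole group by applying it to a Clifford algebra pencil of the kind used in \cite{spw}. To our knowledge, the resulting value of the theta rank \cite{gpt} of $\SO(d)$ for general $d$ is also new.

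Section II collects facts on the matrix Fisher distribution. Section III states the main theorem and treats the usual matrix embedding. Section IV treats higher dimensions, and Section V concludes.

\section{Matrix Fisher Distribution}

\subsection{Notations}

Let $d\ge2$, $n\ge1$, $m=d(d-1)/2$ and $k_d=\lceil d/4\rceil$. For each pair $\{i,j\}$, fix one of the matrices $\pm(e_ie_j^T-e_je_i^T)$. This basis defines the hat map $\R^m\to\mathfrak{so}(d)$ and its inverse $\vee$. For $d=3$ we make the usual choice, so that $\hat\eta v=\eta\times v$. The Euclidean and Frobenius norms are denoted by $\norm{\cdot}$, and $\etr(X)=e^{\tr X}$. We set
\[
J=\diag(1,\ldots,1,-1),\qquad \ell(X)=\tr(JX).
\]
A function on $\SO(d)$ is \emph{$k$-sos} if it agrees there with a sum of squares of real polynomials of degree at most $k$ in the matrix entries.

\subsection{Matrix Fisher Distribution on $\SO(d)$}

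The distribution $\mathcal M(F)$ has density $\etr(F^TR)/c(F)$ with respect to the normalized Haar measure. Let $F=USV^T$ be a proper singular value decomposition: $U,V\in\SO(d)$ and $S=\diag(s_1,\ldots,s_d)$ with $s_1\ge\cdots\ge s_{d-1}\ge|s_d|$. Then $c(F)=c(S)$. Define
\[
M=UV^T,\quad Q=U^TRV,\quad A=\tfrac12(Q-Q^T),\quad a=A^\vee,\quad D=I-\tfrac12(Q+Q^T).
\]
The density is proportional to $e^{-f}$, where $f=\tr(S(I-Q))=\tr(SD)$. Let $\Lambda\in\R^{m\times m}$ be diagonal with the entry $s_i+s_j$ for the pair $\{i,j\}$, so that
\[
\widehat{\Lambda\eta}=S\hat\eta+\hat\eta S,\qquad \eta^T\Lambda\eta=\tr(S\hat\eta^T\hat\eta).
\]
The matrices $A$ and $D$ commute, and $2D=(Q-I)^T(Q-I)=A^TA+D^2$. Therefore
\begin{equation}\label{eq:split}
2f=a^T\Lambda a+\tr(SD^2).
\end{equation}

By the normal form of a rotation,
\begin{equation}\label{eq:planes}
D=\sum_{\alpha=1}^{\lfloor d/2\rfloor}\delta_\alpha\Pi_\alpha,\qquad \delta_\alpha=1-\cos\theta_\alpha,
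\end{equation}
where the $\Pi_\alpha$ are orthogonal projections onto mutually orthogonal planes. Since $\tr(S\Pi_\alpha)\ge s_{d-1}+s_d$, both $f$ and $\tr(SD^2)$ are nonnegative. Hence the mean attitude $M$ is a mode. It is the only mode exactly when $s_{d-1}+s_d>0$, or equivalently $\Lambda\succ0$. In that case, any $t$ with $\max\{0,-s_d\}<t<s_{d-1}$ gives
\begin{equation}\label{eq:S}
S=S_++tJ,\qquad S_+\succ0,\quad t>0.
\end{equation}

\section{Matrix Fisher--Gaussian Distribution}

We first define the distribution, leaving free the function through which the attitude acts on the linear variable.

\begin{definition}\label{def:mfg}
A \emph{regressor} is a smooth map $\nu:\SO(d)\to\R^m$ with $\nu(\exp\hat\eta)=\Lambda\eta+O(\norm\eta^2)$. Let $\mu\in\R^n$, $P\in\R^{n\times m}$, and $\Sigma_c=\Sigma-P\Lambda P^T\succ0$. We write $(R,x)\sim\MG_\nu(\mu,\Sigma,P,U,S,V)$ if
\[
R\sim\mathcal M(F),\qquad x\mid R\sim\mathcal N(\mu+P\nu(Q),\Sigma_c).
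\]
The \emph{original} MFG and the \emph{symmetric} MFG are given, respectively, by
\[
\nu_o=(QS-SQ^T)^\vee,\qquad \nu_s=\tfrac12\Lambda(Q-Q^T)^\vee=\Lambda a .
\]
\end{definition}

For $d=3$, the original MFG is the distribution of \cite{wl}. The regressor $\nu_s$ is the average of $\nu_o$ and its body-frame counterpart $(SQ-Q^TS)^\vee$ from \cite{wl2}.

\subsection{Geometric Construction}

For $k\ge1$, embed $\SO(d)$ in the Euclidean space $E_k=\bigoplus_{j=1}^k\R^{d^j\times d^j}$ by
\[
\Phi_k(R)=(R,R\otimes R,\ldots,R^{\otimes k}).
\]
Elements of $E_k$ are treated as vectors. For $k=1$, this is the usual inclusion in $\R^{d\times d}$.

\begin{definition}\label{def:lift}
Consider a distribution on $\SO(d)\times\R^n$ with attitude marginal $\mathcal M(F)$. A \emph{Gaussian lift of degree $k$} is a Gaussian distribution of $(z,x)\in E_k\times\R^n$ with positive definite covariance such that
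\begin{enumerate}
\item[(i)] the mean of $z$ is $\Phi_k(M)$;
\item[(ii)] the covariance of $z$ with each entry of $x$ is tangent to $\Phi_k(\SO(d))$ at $\Phi_k(M)$;
\item[(iii)] its density at $(\Phi_k(R),x)$ is proportional to the density of the given distribution with respect to the Haar and Lebesgue measures.
\end{enumerate}
\end{definition}

Condition (iii) is conditioning in the sense of \cite{downs,wl}, and (i) and (ii) are the geometric requirements of \cite{wl}. The centering is essential to the problem: the Gaussian $\mathcal N(F,I)$ always restricts to $\mathcal M(F)$, but its mean is in general not an attitude. In these terms, \cite[Theorem~1]{wl} provides a lift of degree one for the original MFG when $d=3$ and $s_3>0$. Our main result is as follows, where
\[
\chi(S)=\sum_{i=1}^d\prod_{j\ne i}s_j .
\]

\begin{theorem}\label{thm:main}
A Gaussian lift of any degree requires $s_{d-1}+s_d>0$. Suppose that this inequality holds, and let $\mu,\Sigma,P$ be as in Definition~\ref{def:mfg}.
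\begin{enumerate}
\item[(a)] The symmetric MFG has a lift of degree one if $d\le4$ or $s_d>0$. For every $d$, it has a lift of degree $4\lceil d/4\rceil$.
\item[(b)] The original MFG has a lift of degree one if
\begin{equation}\label{eq:range}
\chi(S)>0\ \text{ when } d\le4,\qquad s_d>0\ \text{ when } d\ge5 .
\end{equation}
If $P$ has rank $m$, then \eqref{eq:range} is also necessary, and for $d=3$ it is then necessary for a lift of any degree.
\item[(c)] Let $s_d\le0$. If $k<\lceil d/4\rceil$, no distribution with attitude marginal $\mathcal M(F)$ has a lift of degree $k$. If $k\ge\lceil d/4\rceil$, there is a polynomial regressor $\nu$ of degree at most $k$, depending only on $S$ and $k$, such that $\MG_\nu(\mu,\Sigma,P,U,S,V)$ has a lift of degree $k$.
\end{enumerate}
\end{theorem}

For example, if $S=\diag(1,1,s_3)$ and $P$ has rank three, the construction of \cite{wl} is Gaussian for $s_3>0$. The original MFG has a lift exactly for $s_3>-1/2$, and the symmetric MFG exactly for $s_3>-1$.

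The proof relies on two lemmas. The orthogonal map $z_j\mapsto(U^T)^{\otimes j}z_jV^{\otimes j}$ carries $\Phi_k(R)$ to $\Phi_k(Q)$, so we take $U=V=I$ from now on. Put $y=\Phi_k(Q)-\Phi_k(I)$, and let $T:\R^m\to E_k$ be the derivative of $\eta\mapsto\Phi_k(\exp\hat\eta)$ at zero. The first component of $T\eta$ is $\hat\eta$, and $\im T$ is the tangent space. Call a matrix $H\succ0$ on $E_k$ \emph{admissible} if
\begin{equation}\label{eq:adm}
y^THy=2f\quad\text{on }\SO(d),
\end{equation}
and say that it \emph{generates} the map $T^THy$.

\begin{lemma}\label{lem:lift}
If $H$ is admissible, then $T^THT=\Lambda$, the map $\nu=T^THy$ is a regressor, and
\begin{equation}\label{eq:gauss}
\mathcal N\left(\begin{bmatrix}\Phi_k(I)\\ \mu\end{bmatrix},\begin{bmatrix}H^{-1}&TP^T\\ PT^T&\Sigma\end{bmatrix}\right)
\end{equation}
is a lift of $\MG_\nu$ whenever $\Sigma_c\succ0$. Conversely, every lift has this form for some admissible $H$. If $\MG_\nu$ has a lift and $P$ has rank $m$, then this $H$ generates $\nu$.
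\end{lemma}

\begin{proof}
Comparing second-order terms of \eqref{eq:adm} at $Q=\exp\hat\eta$ gives $T^THT=\Lambda$, so $\nu$ is a regressor. The Schur complement of $H^{-1}$ in \eqref{eq:gauss} is $\Sigma_c$, so the covariance is positive definite. At $z=\Phi_k(Q)$, the marginal density of $z$ is proportional to $e^{-f}$, and the conditional distribution of $x$ is $\mathcal N(\mu+PT^THy,\Sigma_c)$. This proves the first assertion, by the factorization used in \cite{wl}.

By (i) and (ii), any lift has the form \eqref{eq:gauss} for some $H\succ0$ and some $\mu',\Sigma',P'$. Integrating (iii) over $x$ shows that $y^THy-2f$ is constant, and the constant is zero at $Q=I$. Thus $H$ is admissible. If the lifted distribution is $\MG_\nu$, the conditional means agree:
\[
\mu+P\nu=\mu'+P'T^THy .
\]
The value and the derivative at $I$ give $\mu=\mu'$ and $P\Lambda=P'\Lambda$. Since $\Lambda=T^THT\succ0$, we have $P=P'$. If $P$ has rank $m$, it follows that $\nu=T^THy$.
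\end{proof}

In particular, a lift forces $\Lambda\succ0$, which is the first assertion of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:rem}
Let $\Lambda\succ0$, and let $\nu=Ny$ be a regressor with $N$ linear. Then $\nu$ is generated by an admissible matrix if and only if
\begin{equation}\label{eq:rem}
2f-\nu^T\Lambda^{-1}\nu=y^TWy\quad\text{on }\SO(d)
\end{equation}
for some $W\succeq0$ with kernel $\im T$. For $k=1$, this means that the left side agrees on $\SO(d)$ with a positive definite quadratic form in the symmetric matrix $D$.
\end{lemma}

\begin{proof}
Since $\nu$ is a regressor, $NT=\Lambda$. Given $W$, the matrix $H=N^T\Lambda^{-1}N+W$ satisfies \eqref{eq:adm} and $T^TH=N$. It is positive definite because $N$ is injective on $\im T$. Conversely, given $H$, take $W=H-HT\Lambda^{-1}T^TH$. Then \eqref{eq:rem} holds, and $z^TWz=\min_\eta(z-T\eta)^TH(z-T\eta)$ is nonnegative and vanishes exactly on $\im T$. For $k=1$, we have $\im T=\mathfrak{so}(d)$ and $y=A-D$.
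\end{proof}

We call the left side of \eqref{eq:rem} the \emph{remainder} of $\nu$.

\subsection{Construction of the Symmetric MFG}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a), degree one]
By \eqref{eq:split}, the remainder of $\nu_s$ is $\tr(SD^2)$, which is positive definite if $s_d>0$.

Let $d\le4$ and $\tau=\frac12\tr D$. There are at most two planes in \eqref{eq:planes}; put $\delta_2=0$ if there is only one. Every eigenvalue of $D$ is $\delta_1$ or $\delta_2$, and $\tau=\delta_1+\delta_2$. Hence
\begin{equation}\label{eq:quad}
D^2+(\tau I-D)^2=\tfrac12\tr(D^2)\,I .
\end{equation}
The last diagonal entry gives $\ell(D^2)=\tr(D^2)-2\norm{De_d}^2=2\norm{(\tau I-D)e_d}^2$. With \eqref{eq:S},
\[
\tr(SD^2)=\tr(S_+D^2)+2t\norm{(\tau I-D)e_d}^2 .
\]
The right side is positive definite on all symmetric matrices, so Lemmas~\ref{lem:lift} and~\ref{lem:rem} apply.
\end{proof}

The precision for $d\le4$ is therefore explicit. If $z_a$ and $z_s$ are the skew-symmetric and symmetric parts of $z\in\R^{d\times d}$, then
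\[
z^THz=\tr(Sz_a^Tz_a)+\tr(S_+z_s^2)+2t\norm{\left(\tfrac12\tr(z_s)I-z_s\right)e_d}^2 .
\]

\subsection{Range of the Original MFG}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Substituting $Q=I+A-D$ gives $\nu_o=\Lambda a+(SD-DS)^\vee$. The cross term in $\nu_o^T\Lambda^{-1}\nu_o$ is $\tr(A^T(SD-DS))$, which vanishes because $A$ and $D$ commute. By \eqref{eq:split}, the remainder is
\begin{equation}\label{eq:WS}
W_S(D)=\tr(SD^2)-\sum_{i<j}\frac{(s_i-s_j)^2}{s_i+s_j}D_{ij}^2
=\sum_is_iD_{ii}^2+4\sum_{i<j}h_{ij}D_{ij}^2,
\end{equation}
where $h_{ij}=s_is_j/(s_i+s_j)$. If $s_d>0$, this form is positive definite and a lift exists. For $d\ge5$, necessity follows from part (c), which is proved independently in Section IV. For $d=2$, the matrix $D$ is scalar, so $\nu_o=\nu_s$, while $\chi(S)=s_1+s_2>0$. Two dimensions remain.

(i) Let $d=3$. Then $D=\delta(I-vv^T)$, where $v$ is the unit axis of $Q$. Thus $D_{ll}^2=(D_{ii}-D_{jj})^2+4D_{ij}^2$ for $\{i,j,l\}=\{1,2,3\}$. As $s_l+h_{ij}=\chi(S)/(s_i+s_j)$, on $\SO(3)$ we have
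\begin{equation}\label{eq:W3}
W_S(D)=\sum_{i<j}s_l(D_{ii}-D_{jj})^2+4\chi(S)\sum_{i<j}\frac{D_{ij}^2}{s_i+s_j}.
\end{equation}
In the variables $D_{11}-D_{33}$ and $D_{22}-D_{33}$, the first sum has the matrix
\[
\begin{bmatrix}s_2+s_3&-s_3\\-s_3&s_1+s_3\end{bmatrix},
\]
whose determinant is $\chi(S)$. If $\chi(S)>0$, the right side of \eqref{eq:W3} is therefore positive semidefinite with kernel $\R I$. The form $(\tr D)^2-2\tr(D^2)$ vanishes on $\SO(3)$ and is positive at $D=I$. Adding a small positive multiple of it yields a positive definite form, and hence a lift.

Conversely, suppose that $P$ has rank three and that there is a lift of some degree. When $D\ne0$, the first component of $y$ is not skew-symmetric, so $y\notin\im T$. The two lemmas then give $W_S(D)>0$. For $v=(1,1,1)^T/\sqrt3$, the first sum in \eqref{eq:W3} vanishes, and we obtain $\chi(S)>0$.

(ii) Let $d=4$, and write $\{i',j'\}$ for the complement of $\{i,j\}$. Then
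\begin{equation}\label{eq:hh}
h_{ij}+h_{i'j'}=\frac{\chi(S)}{(s_i+s_j)(s_{i'}+s_{j'})}.
\end{equation}
For necessity, the two lemmas give a positive definite form that agrees with $W_S$ on $\SO(4)$. Let $X$ be the permutation matrix of $(12)(34)$. The rotations $X$, $-X$ and $-I$ have $D=I-X$, $I+X$ and $2I$. By the parallelogram law, the two forms also agree at $X$. Thus $0<W_S(X)=4(h_{12}+h_{34})$, and $\chi(S)>0$.

For sufficiency, first consider the boundary case $\chi(S)=0$, with $\Lambda\succ0$ and $s_4<0$. Put $u_i=D_{ii}$. By \eqref{eq:quad}, $(D^2)_{ii}-\tau u_i$ does not depend on $i$. Equating its sums over $\{i,j\}$ and $\{i',j'\}$ gives
\[
4D_{ij}^2+(u_i-u_j)^2=4D_{i'j'}^2+(u_{i'}-u_{j'})^2 .
\]
Since $h_{ij}=-h_{i'j'}$ by \eqref{eq:hh}, on $\SO(4)$ we obtain
\[
W_S(D)=\sum_is_iu_i^2-\sum_{i<j}h_{ij}(u_i-u_j)^2=u^T\Gamma u,
\]
where $\Gamma$ has off-diagonal entries $h_{ij}$ and row sums $s_i$. Let $r_i=1/s_i$ and $\rho=-r_1r_2r_3r_4>0$. We claim that
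\begin{equation}\label{eq:Gamma}
\Gamma=\frac{rr^T+\rho\,ss^T}{\rho\tr S}\succeq0 .
\end{equation}
Indeed, $\chi(S)=0$ means $\sum_ir_i=0$, so the right side has row sums $s_i$. It also implies $\rho\tr S=(r_i+r_j)(r_ir_j-r_{i'}r_{j'})$. For $i\ne j$, the $(i,j)$ entry of the numerator is $r_ir_j-r_{i'}r_{j'}$, so the quotient is $1/(r_i+r_j)=h_{ij}$. This proves \eqref{eq:Gamma}.

Now let $\chi(S)>0$ and $s_4\le0$. At $\epsilon_0=(s_3+s_4)/2$,
\[
\chi(S-\epsilon_0I)=-\tfrac14(s_3-s_4)^2(s_1+s_2-s_3-s_4)<0 .
\]
Hence $S'=S-\epsilon I$ is in the boundary case for some $\epsilon\in(0,\epsilon_0)$. Under a common shift of all $s_i$, the derivative of $h_{ij}$ is $(s_i^2+s_j^2)/(s_i+s_j)^2>0$. By \eqref{eq:WS}, $W_S-W_{S'}$ is therefore positive definite. Since $W_{S'}$ agrees on $\SO(4)$ with a positive semidefinite form, Lemma~\ref{lem:rem} applies to $W_S$.
\end{proof}

\subsection{Classification on $\SO(3)$}

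For $d=3$, all regressors produced by lifts of degree one can be listed. Let $(q_0,q)\in\R\times\R^3$ be a unit quaternion of $Q$, so that $a=2q_0q$ and $D=2(\norm q^2I-qq^T)$.

\begin{theorem}\label{thm:class}
Let $d=3$, $k=1$ and $s_2+s_3>0$. The regressors generated by admissible matrices are exactly
\[
\nu=2q_0\Lambda q+2\,q\times Kq,
\]
where $K\in\R^{3\times3}$ satisfies
\begin{equation}\label{eq:K}
(q\times Kq)^T\Lambda^{-1}(q\times Kq)<\norm q^2\,q^T\Lambda q\quad\text{for all }q\ne0 .
\end{equation}
\end{theorem}

\begin{proof}
Linear functions of $D$ are the same as quadratic forms in $q$. A regressor that is linear in $Q-I$ thus has the form $\nu=\Lambda a+2b(q)$, where the entries of $b$ are quadratic forms. By \eqref{eq:split}, its remainder is
\[
4\left(\norm q^2q^T\Lambda q-b^T\Lambda^{-1}b-2q_0\,q^Tb\right).
\]
If $\nu$ is generated, this is a function of $D$ by Lemma~\ref{lem:rem}. It is then even in $q_0$, so $q^Tb\equiv0$. The map $b\mapsto q^Tb$ sends an 18-dimensional space onto the 10-dimensional space of cubic forms. Its kernel contains the 8-dimensional space of maps $q\times Kq$, and hence equals it. Positive definiteness gives \eqref{eq:K}.

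Conversely, assume \eqref{eq:K}. The remainder is a positive quartic form in $q$, and it stays nonnegative after subtracting $\epsilon\norm D^2=8\epsilon\norm q^4$ for small $\epsilon>0$. By Hilbert's theorem \cite{hilbert}, every nonnegative quartic form in three variables is a sum of squares of quadratic forms. The remainder is thus $\epsilon\norm D^2$ plus squares of linear functions of $D$, and Lemma~\ref{lem:rem} applies.
\end{proof}

The original regressor has $K=-S$, and its body-frame counterpart has $K=S$. The set \eqref{eq:K} is convex and symmetric about $K=0$, which gives $\nu_s$. This is the only regressor in the list that satisfies $\nu(Q^T)=-\nu(Q)$.

\subsection{Moments}

In \eqref{eq:gauss}, $\Sigma$ is the covariance of $x$ before conditioning. For the symmetric MFG, it remains a valid bound afterwards.

\begin{theorem}\label{thm:subg}
Let $(R,x)$ follow a symmetric MFG, with any $d\ge2$. For all $w\in\R^n$,
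\[
\mathrm E\big[e^{w^T(x-\mu)}\big]\le e^{w^T\Sigma w/2}.
\]
In particular, $\mathrm E[x]=\mu$ and $\mathrm{cov}(x,x)\preceq\Sigma$.
\end{theorem}

\begin{proof}
Put $\xi=P^Tw$ and $F'=S+\frac12\widehat{\Lambda\xi}$. Then $\tr(F'^TQ)=\tr(SQ)+\xi^T\Lambda a$. The expectation equals $e^{w^T\Sigma_cw/2}c(S')/c(S)$, where $S'$ contains the proper singular values of $F'$.

We first show that $s_i'\ge s_i$ for all $i$. The symmetric part of $F'$ is $S$. By \cite{fan}, the $i$-th largest singular value of a matrix is at least the $i$-th largest eigenvalue of its symmetric part. This covers every case except $i=d$ with $\det F'<0$. In that case $F'v=-\kappa v$ for some $\kappa>0$ and a real unit vector $v$. Then $|s'_d|\le\norm{F'v}=\kappa$ and $-\kappa=v^TSv\ge s_d$, so again $s_d'\ge s_d$.

As $Q_{ii}\le1$, it follows that $c(S')\le c(S)e^{\tr S'-\tr S}$. Moreover, $\tr S'$ is the maximum of $\tr(F'^TQ)$ on $\SO(d)$. By \eqref{eq:split} and $\tr(SD^2)\ge0$,
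\[
\tr S'-\tr S=\max_Q\left(\xi^T\Lambda a-f\right)\le\max_Q\left(\xi^T\Lambda a-\tfrac12a^T\Lambda a\right)\le\tfrac12\xi^T\Lambda\xi .
\]
The bound follows from $\Sigma=\Sigma_c+P\Lambda P^T$. Expanding it at $w=0$ gives the last assertion.
\end{proof}

\begin{remark}
The original MFG does not satisfy this bound, even up to a constant factor. Take $d=3$, $n=1$, $S=\diag(1,1,\epsilon-1)$, $P=e_1^T$ and $\Sigma=2\epsilon$, so that $\Sigma_c=\epsilon$. As $\epsilon\to0$, the function $P\nu_o=Q_{32}+(1-\epsilon)Q_{23}$ has a nonconstant limit, and the attitude density has a positive limit. The variance of $x$ therefore stays bounded away from zero while $\Sigma\to0$.
\end{remark}

\section{Construction in Higher Dimensions}

The identity \eqref{eq:quad} is special to $d\le4$. In general, its role is taken by the following lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:sos}
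Write $O\in\mathrm O(2d)$ in $d\times d$ blocks $O_{11},O_{12},O_{21},O_{22}$. On the component $\det O=-1$, the function
\[
g(O)=d-2-\tr\left(O_{11}O_{22}^T-O_{12}O_{21}^T\right)
\]
is a sum of squares of real polynomials. Each has degree at most $k_d$ in the first $d$ rows of $O$, and degree at most $k_d$ in the last $d$ rows.
\end{lemma}

\subsection{The Least Degree of a Lift}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $4k<d$, and suppose that a lift of degree $k$ exists. Lemma~\ref{lem:lift} gives an admissible $H$. Regard $y^THy-2\tr(S(I-Q))$ as a polynomial in $Q$, and evaluate it at $Q=\diag(\varepsilon)$ for $\varepsilon\in\{\pm1\}^d$. The result has the form
\[
G(\varepsilon)=\sum_{|\mathcal I|\le2k}G_{\mathcal I}\,\varepsilon^{\mathcal I},\qquad \varepsilon^{\mathcal I}=\prod_{i\in\mathcal I}\varepsilon_i,
\]
and vanishes when $\prod_i\varepsilon_i=1$. Multiplying by $1+\prod_i\varepsilon_i$ gives $\sum G_{\mathcal I}(\varepsilon^{\mathcal I}+\varepsilon^{\mathcal I^c})\equiv0$. Since $2k<d/2$, all these monomials are distinct, and hence linearly independent. Thus $G\equiv0$. At $Q=J$ this reads $y^THy=4s_d\le0$, although $y\ne0$. This contradicts $H\succ0$.

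Now let $k\ge k_d$. For $O=\diag(I,JQ)$, we have $g(O)=\ell(I-Q)=\ell(D)$. By Lemma~\ref{lem:sos}, $\ell(D)$ is $k_d$-sos. Each polynomial in the sum vanishes at $I$, since $\ell(D)$ does, and so it is a linear function of $y$. Write $\ell(D)=\sum_i(w_i^Ty)^2$. With \eqref{eq:S} and $z_0=0$, define
\[
z^THz=\frac1k\sum_{j=1}^kd^{1-j}\norm{(z_j-z_{j-1}\otimes I)\big(I^{\otimes(j-1)}\otimes S_+^{1/2}\big)}^2+2t\sum_i(w_i^Tz)^2 .
\]
The first sum vanishes only if $z_1,\ldots,z_k$ vanish in turn, so $H\succ0$. Since $y_j-y_{j-1}\otimes I=Q^{\otimes(j-1)}\otimes(Q-I)$, each of its $k$ terms equals $\|(Q-I)S_+^{1/2}\|^2=2\tr(S_+D)$ at $z=y$. Therefore $y^THy=2\tr(S_+D)+2t\ell(D)=2f$. Lemma~\ref{lem:lift} completes the proof, with $\nu=T^THy$.
\end{proof}

The same argument determines the theta rank of the rotation group.

\begin{corollary}
The least $k$ such that every affine function nonnegative on $\SO(d)$ is $k$-sos equals $\lceil d/4\rceil$.
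\end{corollary}

\begin{proof}
After the substitution $Q=U^TRV$, such a function is a nonnegative constant plus $f$, for some $S$. With $t=\max\{0,-s_d\}$, we have $S_+=S-tJ\succeq0$. Hence $f=\frac12\|(Q-I)S_+^{1/2}\|^2+t\ell(D)$ is $k_d$-sos. Degree zero is clearly insufficient. If $1\le k<d/4$ and $\ell(I-Q)$ were $k$-sos, the parity argument above would extend the identity to $Q=J$, where $\ell(I-J)=-2$.
\end{proof}

\subsection{The Symmetric MFG in Arbitrary Dimension}

The regressor in part (c) may be nonlinear in $Q$. At four times the degree, it can be taken to be $\nu_s$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a), general $d$]
Let $k=4k_d$ and $C=D/2$. We first show that $\ell(C^3)$ is $k$-sos. Define
\[
X_1=\tfrac12(I+Q^T)\left(I+\tfrac12C\right)+\tfrac12(I-Q^T)C,\qquad X_2=\tfrac{\sqrt3}{4}(I+Q^T)C,
\]
\[
O=\begin{bmatrix}I&0\\0&JQ^T\end{bmatrix}\begin{bmatrix}X_1&X_2\\-X_2^T&X_1^T\end{bmatrix}.
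\]
The matrices $Q,X_1,X_2$ and their transposes commute. On an eigenvector of $Q$ with eigenvalue $e^{\mathrm i\theta}$, the matrix $C$ acts as $u=\sin^2(\theta/2)$, and $X_1,X_2$ act as
\[
e^{-\mathrm i\theta/2}\left[\left(1+\tfrac u2\right)\cos\tfrac\theta2+\mathrm iu\sin\tfrac\theta2\right],\qquad
e^{-\mathrm i\theta/2}\,\tfrac{\sqrt3}{2}\,u\cos\tfrac\theta2 .
\]
Since $(1-u)[(1+u/2)^2+3u^2/4]=1-u^3$, we find that $X_1X_1^T+X_2X_2^T=I$, and that the symmetric part of $Q(X_1^2+X_2^2)$ is $I-2C^3$. The second factor of $O$ is thus orthogonal, with determinant $\det(X_1X_1^T+X_2X_2^T)=1$. Hence $\det O=-1$, and
\[
g(O)=\ell(I)-\ell\big(Q(X_1^2+X_2^2)\big)=2\ell(C^3).
\]
Using $Q^T(I\pm Q)=Q^T\pm I$, every block of $O$ is a polynomial of degree at most two in $Q$. By Lemma~\ref{lem:sos}, $\ell(C^3)$ is $k$-sos.

Next, $A^TA=4C(I-C)$ gives
\[
C^2=C^3+C^3(I-C)+C^2(I-C)^2=C^3+\tfrac14(AC)^T(AC)+\tfrac1{16}A^4 .
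\]
For a skew-symmetric matrix $\Omega=\left[\begin{smallmatrix}B&v\\-v^T&0\end{smallmatrix}\right]$ with $v\in\R^{d-1}$, block multiplication gives
\[
\ell(\Omega^T\Omega)=\norm B^2,\qquad \ell(\Omega^4)=\norm{B^2}^2+2\norm{Bv}^2 .
\]
Applying these to $\Omega=AC$ and $\Omega=A$ shows that $\ell(D^2)=4\ell(C^2)$ is $k$-sos. At $Q=\exp\hat\eta$, we have $\ell(D^2)=O(\norm\eta^4)$, so each polynomial in the sum is $O(\norm\eta^2)$. Consequently,
\[
\ell(D^2)=\sum_i(w_i^Ty)^2,\qquad w_i^TT=0 .
\]

It remains to obtain the kernel required in Lemma~\ref{lem:rem}. For $2\le j\le k$, expanding the product gives
\[
Q^{\otimes(j-2)}\otimes(Q-I)\otimes(Q-I)=y_j+L_j(y),
\]
where $L_j$ is a linear function of the components of order less than $j$. The left side has squared norm $4d^{j-2}(\tr D)^2$. It is also $O(\norm\eta^2)$, so $z_j+L_j(z)$ vanishes on $\im T$. Let $z_s$ be the symmetric part of $z_1$, and define
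\begin{align*}
z^TWz={}&\left[\tr(S_+z_s^2)-4\epsilon(k-1)(\tr z_s)^2\right]\\
&+\epsilon\sum_{j=2}^kd^{2-j}\norm{z_j+L_j(z)}^2+t\sum_i(w_i^Tz)^2 .
\end{align*}
For small $\epsilon>0$, the bracket is positive definite in $z_s$. Thus $W\succeq0$, and its kernel contains $\im T$. An element of the kernel has a skew-symmetric $z_1$, which determines $z_2,\ldots,z_k$. The kernel therefore has dimension at most $m$, and equals $\im T$. Finally,
\[
y^TWy=\tr(S_+D^2)+t\ell(D^2)=\tr(SD^2),
\]
which is the remainder of $\nu_s$. Lemmas~\ref{lem:lift} and~\ref{lem:rem} give the lift.
\end{proof}

\section{Conclusion}

We have determined when a distribution with a given matrix Fisher marginal can be obtained from a nondegenerate Gaussian that is centered at the mode and has a tangential cross-covariance. The mode must be unique. For $d\le4$ nothing more is needed, and the symmetric MFG realizes the construction in the usual matrix space. The original MFG with a correlation matrix of full column rank requires \eqref{eq:range} in addition. For $d\ge5$ and $s_d\le0$, tensor powers up to order $\lceil d/4\rceil$ are necessary and sufficient.

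In the last case, the least degree for the symmetric MFG itself has only been located between $\lceil d/4\rceil$ and $4\lceil d/4\rceil$. The range of the original MFG for $d=3,4$ and a correlation matrix of lower rank is not determined here, and neither is the performance of a filter based on the symmetric MFG.

\appendices
\section{Proof of Lemma~\ref{lem:sos}}

Let $k=k_d$. We express $g$ as a diagonal entry of a matrix whose relevant eigenvalues are small nonnegative integers. We then interpolate on these integers by a nonnegative polynomial, as is done for finite sets in \cite{fsp2}.

(i) \emph{The matrix pencil.} Take Hermitian matrices $\gamma_1,\ldots,\gamma_{2d}$ of size $2^d$ with $\gamma_b\gamma_c+\gamma_c\gamma_b=2\delta_{bc}I$, the standard generators of the complex Clifford algebra. For $O\in\mathrm O(2d)$, the matrices $\gamma_b(O)=\sum_cO_{bc}\gamma_c$ satisfy the same relations. Hence
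\[
Z_j(O)=\mathrm i\,\gamma_j(O)\gamma_{d+j}(O),\qquad j=1,\ldots,d,
\]
are commuting Hermitian involutions. A product of pairwise anticommuting matrices equals its antisymmetrization. For the product of all $\gamma_b(O)$, this is an alternating multilinear function of the rows of $O$. Therefore
\begin{equation}\label{eq:parity}
Z_1(O)\cdots Z_d(O)=\det(O)\,Z_1(I)\cdots Z_d(I).
\end{equation}

For $j\le d$, the matrix $\gamma_j$ anticommutes with $Z_j(I)$ and commutes with the other $Z_l(I)$. Applying suitable $\gamma_j$ to a common eigenvector, we obtain a unit vector $\psi$ with $Z_j(I)\psi=\psi$ for all $j$. For $b\ne c$, the number $\psi^*\mathrm i\gamma_b\gamma_c\psi$ equals $1$ if $c=b+d$, and $-1$ if $b=c+d$. Otherwise it is zero, because $\gamma_b\gamma_c$ anticommutes with some $Z_j(I)$. In the expansion of $Z_j(O)$, the terms with $b=c$ cancel, since rows $j$ and $d+j$ of $O$ are orthogonal. It follows that
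\begin{equation}\label{eq:L}
g(O)=4\,\psi^*L(O)\psi,\qquad L(O)=\frac14\Big((d-2)I-\sum_{j=1}^dZ_j(O)\Big).
\end{equation}

(ii) \emph{The spectrum.} Let $\det O=-1$. By \eqref{eq:parity}, $\psi$ is a sum of common eigenvectors of the $Z_j(O)$, on each of which an odd number $2l+1\le d$ of them equal $-1$. On such a vector, $L(O)$ has eigenvalue $l$. Since $d\le4k$, we have $l\in\{0,1,\ldots,2k-1\}$.

(iii) \emph{The interpolation.} Define
\[
\varphi(u)=u\,(1-\pi(u)),\qquad \pi(u)=\prod_{j=1}^{2k-1}\Big(1-\frac uj\Big).
\]
Then $\varphi$ has degree $2k$, and $\varphi(l)=l$ for $l=0,\ldots,2k-1$. We check that $\varphi\ge0$ on $\R$. For $u\le0$ we have $\pi(u)\ge1$, and for $u\ge2k-1$ we have $\pi(u)\le0$. For $l\le u\le l+1$ with an integer $0\le l\le2k-2$,
\[
|\pi(u)|\le\frac{l!\,(2k-1-l)!}{(2k-1)!}\le1 .
\]
Thus $\varphi=|\zeta|^2$ on $\R$ for a complex polynomial $\zeta$ of degree $k$.

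By (ii) and (iii), $L(O)\psi=\varphi(L(O))\psi$. Since $L(O)$ is Hermitian, \eqref{eq:L} becomes
\[
g(O)=4\norm{\zeta(L(O))\psi}^2 .
\]
The matrix $L(O)$ is a constant plus a bilinear function of the first $d$ rows and the last $d$ rows of $O$, and $\psi$ does not depend on $O$. The real and imaginary parts of the entries of $2\zeta(L(O))\psi$ are therefore the required polynomials. \hfill$\square$

\end{document}
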